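\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Energy Versus Delay in Network-Coded Two-Way Relaying:
Sharp Asymptotics and a Critical Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the energy that a two-way relay network with digital network coding
needs to meet a large average delay $D$. The network has independent Poisson
arrivals, queues at both sources and at the relay, and five time-shared modes
with power control. The channels are static, or i.i.d.\ Rayleigh with the time
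fractions of each slot fixed before its gains are seen. We optimize over all
causal policies. With equal arrival rates, the energy in excess of the stability
minimum is $\kappa/(8D)+\Theta(D^{-5/3})$, where $\kappa$ is the marginal energy
saved by coding a pair of packets. When the rates differ by $\delta=O(1/D)$,
there is a critical delay $\ln2/(2\delta)$, which does not depend on the
channels. A constant factor below it, the excess is an explicit function of
order $1/D$ plus $\Theta(D^{-5/3})$. A constant factor above it, the excess is
$\Theta(D^{-2})$. For fixed unequal rates we find the exact coefficient of
$D^{-2}$. A target tracking protocol attains all of these laws.
\end{abstract}

\section{Introduction}
Network coding \cite{acly} lets a relay serve two opposite flows with one
transmission. The relay broadcasts the XOR of two packets, and each destination
cancels the packet that it sent. This saves energy, but under random traffic a
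packet may have to wait for a partner. Power control creates a second reason to
wait, since power is convex in rate and bursts are expensive to send.

Chen, Lim and Motani \cite{clm} found the minimum energy that keeps the four
queues of a two-way relay network stable, for static and for fading channels.
They obtained finite delay by designing for inflated arrival rates, and analyzed
one random scheduling protocol. Other transmission strategies were compared in
\cite{clm2}. These works leave open how much energy a given delay requires.

For a single link, Berry and Gallager \cite{bg} showed that the excess energy at
delay $D$ is at least of order $D^{-2}$. Neely \cite{neely} extended this bound
to multiuser downlinks and attained it up to logarithmic factors.

The wait for coding partners has mostly been studied with a fixed cost per relay
transmission. He and Yener \cite{hy} showed that minimum energy needs infinite
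delay under equal loads. Cost--delay tradeoffs were derived in \cite{csby,zc},
threshold policies were proved optimal in \cite{hsu}, and the structure of
optimal relay control over fading links was studied in \cite{dsk}. For a related
throughput problem, \cite{zen} lists joint control of source and relay queues as
future work.

In this paper, we solve the large-delay problem in the four-queue model of
\cite{clm}, where both reasons to wait are present. Theorem~\ref{th:bal} treats
equal and nearly equal arrival rates. It gives the exact leading term, locates a
critical delay at which the excess energy falls from order $D^{-1}$ to order
$D^{-2}$, and shows that below this delay the second term has order $D^{-5/3}$.
This last exponent comes from the interaction of coding with power control, and
we are not aware of it in earlier work. Theorem~\ref{th:unbal} gives the exact
coefficient of $D^{-2}$ for fixed unequal rates.

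Several ideas are borrowed. The common multiplier for time and the water-filling
rates are from \cite{clm}. The reduction to a workload follows Brownian network
theory \cite{hvm}, and the two-threshold rule is that of instantaneous control
\cite{ht}. Frames with safety stocks are used as in \cite{mag}. The logarithmic
transform for a state-constrained problem appears in \cite{ll}, and the Airy
function arises as it does in minimizing Fisher information on a half-line
\cite{bv}.

Section II formulates the problem and states the solution. Section III proves the
lower bounds. Section IV gives the protocol and its queueing analysis. Section V
evaluates the formulas, and Section VI concludes.

\emph{Notation}: Vectors are bold. The letters $c$ and $C$ denote positive
constants that may change from line to line, and $f\asymp g$ means
$cg\le f\le Cg$. The largest zero of the Airy function $\Ai$ is
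$-\alpha=-2.338\ldots$

\section{The Energy--Delay Problem}
\subsection{System Model and Problem Formulation}
Sources $S_1$ and $S_2$ exchange data through a relay $R$. Flow $i$ starts at
$S_i$. As in \cite{clm}, there are five modes:
\begin{itemize}
\item \emph{Modes 1 and 2:} $S_1$, respectively $S_2$, sends to $R$.
\item \emph{Mode 3:} $R$ broadcasts the XOR of the two flows.
\item \emph{Modes 4 and 5:} $R$ forwards flow 2, respectively flow 1, uncoded.
\end{itemize}
Rate $R_k$ in Mode $k$ needs power $(2^{R_k}-1)/g_k$, where $g_3=\min(g_4,g_5)$.
In the \emph{static} case the gains are positive constants. In the \emph{fading}
case $g_1,g_2,g_4,g_5$ are independent exponential variables, i.i.d.\ over slots.

At the end of slot $t$, a Poisson number $A_i(t)$ of packets with mean
$\lambda_i$ arrives at $S_i$, independently of everything else. Packets are
divisible. Without loss of generality $0<\lambda_1\le\lambda_2$, and we put
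\[
\delta=\lambda_2-\lambda_1,\qquad \sigma^2=\lambda_1+\lambda_2,\qquad
\mu=2\delta/\sigma^2 .
\]
Let $Q_i$ be the queue at $S_i$, and let $W_i$ be the total backlog of flow $i$.
The relay then holds $W_i-Q_i$. The state is $\vv X=(Q_1,Q_2,W_1,W_2)$, initially
zero, and $W=W_1+W_2$.

In each slot, a policy first chooses time fractions $f_k\ge0$ with
$\sum_kf_k\le1$. It then sees the gains and chooses the rates. This is the order
used in the ergodic problem of \cite{clm}. Here both choices may also depend on
the whole past and on private randomness. The slot uses energy
$P=\sum_kf_k(2^{R_k}-1)/g_k$, and Mode $k$ offers the volume $x_k=f_kR_k$. Define
\[
\vv e_1=(1,0,0,0),\ \vv e_2=(0,1,0,0),\ \vv e_3=(0,0,1,1),\
\vv e_4=(0,0,0,1),\ \vv e_5=(0,0,1,0).
\]
The data actually moved form a vector $\vv s$ with
$\vv0\le\vv s\le\sum_kx_k\vv e_k$ that leaves all four queues nonnegative. Thus
padding is allowed. The state evolves by
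\[
\vv X(t+1)=\vv X(t)+\vv A(t)-\vv s(t),\qquad
\vv A=(A_1,A_2,A_1,A_2),\quad \vv\lambda=\E\vv A .
\]

Let $\bar P$ and $\bar W$ be the upper limits of the time averages of $\E P$ and
$\E W$. Our problem is \textbf{P1}:
\begin{equation}
E(B)=\inf\{\bar P:\ \bar W\le B\}.
\end{equation}
By Little's law, the budget $B$ corresponds to the delay $D=B/\sigma^2$. In
particular, $\mu B=2\delta D$.

\subsection{Problem Solution}
The constants in the solution come from the problem without a delay constraint.
Let
\[
\Pi_k(\beta)=\E\max_{R\ge0}\left[\beta R-(2^R-1)/g_k\right].
\]
For $\gamma>0$, define $\beta_k(\gamma)$ by $\Pi_k(\beta_k(\gamma))=\gamma$. This
is the price of a packet in Mode $k$ when time has price $\gamma$. The maximizer
is the water-filling rate $[\log_2(\beta_k(\gamma)g_k/\ln2)]^+$, and we write
$\bar R_k(\gamma)$ for its mean.

\begin{lemma}\label{le:price}
Each $\beta_k$ is smooth, with $\beta_k'=1/\bar R_k$ and $\beta_k''<0$. Moreover
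$\beta_3\ge\max(\beta_4,\beta_5)$, strictly in the fading case,
$\beta_3'\ge\beta_4'$, and $\kappa:=\beta_4+\beta_5-\beta_3>0$.
\end{lemma}
\begin{IEEEproof}
The gain $g_k$ has the law of $\bar g_kG$, where $G\equiv1$ or $G$ is a unit
exponential. Let $\Pi$ be the function above for the gain $G$. Its derivative
$\E[\log_2(\beta G/\ln2)]^+$ is smooth and has a positive derivative wherever
$\Pi>0$. So its inverse $\beta_0$ has $\beta_0'>0$ and $\beta_0''<0$. Scaling
gives $\beta_k(\gamma)=\beta_0(\gamma\bar g_k)/\bar g_k$, and hence
$\beta_k'=\beta_0'(\gamma\bar g_k)$. The comparisons follow from
$g_3\le g_4,g_5$. In the static case $\kappa=\min(\beta_4,\beta_5)$. In the fading
case $1/\bar g_3=1/\bar g_4+1/\bar g_5$, so
$\beta_3=\beta_0(\gamma\bar g_3)(1/\bar g_4+1/\bar g_5)<\beta_4+\beta_5$.
\end{IEEEproof}

Let $\vv x^*=(\lambda_1,\lambda_2,\lambda_1,\delta,0)$, and let $\gamma^*$ be the
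unique root of $\sum_kx_k^*/\bar R_k(\gamma)=1$. Put
$\vv\pi(\gamma)=(\beta_1,\beta_2,\beta_3-\beta_4,\beta_4)$. From now on, a function
of $\gamma$ written without its argument is evaluated at $\gamma^*$. The
allocation of \cite{clm} uses the fractions $f_k^*=x_k^*/\bar R_k$ and the
water-filling rates $R_k^*$ at $\gamma^*$. Its energy is
$E_\infty=\vv\pi\cdot\vv\lambda-\gamma^*$. We study the excess
$\Ex(B)=E(B)-E_\infty$.

Put $\vv w=\vv\pi'\ge\vv0$ and $\vv d=(0,0,1,-1)$. Two functions of the state will
matter:
\[
\Delta=-\vv d\cdot\vv X=W_2-W_1,\qquad Z=\vv w\cdot\vv X .
\]
The \emph{mismatch} $\Delta$ counts packets without a partner. The \emph{workload}
$Z$ measures the backlog in units of transmission time, and
$\vv w\cdot\vv\lambda=1$. Define
\begin{gather*}
h=-\vv\pi''\cdot\vv\lambda>0,\qquad w_{\max}=\max(w_1+w_3,\,w_2+w_4),\\
\tau_A^2=\Var(\vv w\cdot\vv A),\qquad
\tau_F^2=\Var\Big(\sum_kf_k^*R_k^*/\bar R_k\Big),\qquad
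\tau^2=\tau_A^2+\tau_F^2 .
\end{gather*}
Then $0\le Z\le w_{\max}W$, and $\tau_F=0$ for static channels.

Finally, the function
\[
F(r)=\frac{(1+r)\ln(1+r)+(1-r)\ln(1-r)}{2r},\qquad
F'(r)=-\frac{\ln(1-r^2)}{2r^2},
\]
increases from $0$ to $\ln2$ on $(0,1)$. For $\mu B<\ln2$, set
\begin{equation}
\Phi(B)=\kappa\delta\,\frac{1-r}{2r},\qquad\text{where }F(r)=\mu B.
\end{equation}
At $\delta=0$ all formulas are read as limits, with $r/\mu\to2B$. This gives
$\Phi(B)=\kappa\sigma^2/(8B)=\kappa/(8D)$.

\begin{theorem}[Equal and nearly equal rates]\label{th:bal}
In the static or fading model above, fix the channel laws, $\lambda_1$, and
numbers $0<\nu_0<\ln2<\nu_1<\nu_2$. There are $c,C,B_0>0$ such that, for all
$B\ge B_0$ and $\delta\ge0$:
\begin{itemize}
\item[(a)] if $\mu B\le\nu_0$, then $cB^{-5/3}\le\Ex(B)-\Phi(B)\le CB^{-5/3}$;
\item[(b)] if $\nu_1\le\mu B\le\nu_2$, then $cB^{-2}\le\Ex(B)\le CB^{-2}$.
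\end{itemize}
\end{theorem}

\begin{theorem}[Unequal rates]\label{th:unbal}
In the same model, fix the channel laws and $\lambda_1<\lambda_2$. As
$B\to\infty$,
\[
\Ex(B)=(1+o(1))\,\frac{2\alpha^3}{27}\,\frac{\tau^4}{h\,w_{\max}^2B^2}.
\]
\end{theorem}

Write $\bar\epsilon=\bar P-E_\infty$. We work with the Lagrangian problem
\textbf{P2}:
\[
\J(\theta)=\inf(\bar\epsilon+\theta\bar W),
\]
where the infimum is over all policies. For $\mu B\le\nu_0$, define
\begin{equation}\label{eq:ab}
a=-\frac{\ln(1-r)}{\mu},\qquad b=\frac{\ln(1+r)}{\mu},\qquad
\theta_B=\frac{\kappa\delta}{a-b},\qquad \rho=\theta_Bb .
\end{equation}
Direct calculation gives $\rho=\Phi(B)+\theta_BB$ and $\Phi'(B)=-\theta_B$. Since
$r\asymp\mu B$ and $r$ stays away from $1$, we have, uniformly in $\delta$,
\[
a\asymp b\asymp B,\qquad \theta_B\asymp B^{-2},\qquad \Phi''(B)\asymp B^{-3}.
\]

\begin{lemma}\label{le:dual}
Theorem~\ref{th:bal}(a) follows if, for every $\nu_0<\ln2$ and all large $B$ with
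$\mu B\le\nu_0$,
\begin{equation}\label{eq:L1}
cB^{-5/3}\le\J(\theta_B)-\rho\le CB^{-5/3}.
\end{equation}
Theorem~\ref{th:unbal} follows if, for fixed $\delta>0$ and $L\to\infty$,
\begin{equation}\label{eq:L2}
\J\Big(\frac{w_{\max}\tau^4}{2hL^3}\Big)=(1+o(1))\frac{\alpha\tau^4}{2hL^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Randomizing between two policies shows that $\Ex$ is convex. It is nonincreasing,
and it is finite for large $B$ since $\J$ is finite. Hence
$\Ex(B)=\sup_{\theta\ge0}[\J(\theta)-\theta B]$, and the bracket is concave in
$\theta$.

Take $\theta=\theta_{B'}$ with $|B'-B|\le\eta B$, where $\eta>0$ is small and
fixed. By \eqref{eq:L1}, the bracket is
$\Phi(B')+\Phi'(B')(B-B')+\Theta(B^{-5/3})$. The sum of the first two terms is at
most $\Phi(B)$, with equality at $B'=B$. At the two endpoints it is at most
$\Phi(B)-c/B$. By concavity the supremum lies in this range, which proves (a).

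Under \eqref{eq:L2}, the bracket is
$\frac{\tau^4}{2h}[(\alpha+o(1))L^{-2}-w_{\max}BL^{-3}]$. The same argument around
the maximizer $L=3w_{\max}B/(2\alpha)$ gives Theorem~\ref{th:unbal}.
\end{IEEEproof}

Sections III and IV prove the lower and upper bounds, respectively, in
\eqref{eq:L1}, \eqref{eq:L2} and Theorem~\ref{th:bal}(b).

\subsection{Discussion and Insights}
The threshold $\mu B=\ln2$ is the delay
\[
D_c=\frac{\ln2}{2(\lambda_2-\lambda_1)}.
\]
Above $D_c$, essentially every packet of the lighter flow can be coded. Below it,
the mismatch must be confined to about $[-a,b]$, and $\Phi$ is the value of the
coding opportunities that are lost.

The exponent $5/3$ has a simple explanation. An unmatched packet has to wait
anyway, and it can wait at its source or at the relay. By choosing where, the
scheduler can vary the workload over a range of order $|\Delta|$ with no extra
delay. This range serves as a free buffer for smoothing the power, but it
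vanishes at $\Delta=0$. Suppose that $\ell$ extra packets are held while
$|\Delta|\le\ell$, which happens for a fraction $\ell/B$ of the time. The
Lagrangian cost is then of order $(\ell/B)(\ell^{-2}+\ell B^{-2})$. Its minimum
has order $B^{-5/3}$ and occurs at $\ell\asymp B^{2/3}$.

\section{Lower Bounds for Arbitrary Policies}
\subsection{Price Inequalities}
Let $\E_t$ denote expectation given the past and the fractions chosen in slot $t$,
and let $\bar{\vv s}=\E_t\vv s$. Call $\vv p$ \emph{admissible for} $\gamma$ if
$\vv p\ge\vv0$ and $\vv p\cdot\vv e_k\le\beta_k(\gamma)$ for all $k$. By
Lemma~\ref{le:price}, $\vv\pi(\gamma)$ is admissible for $\gamma$, and
$\vv\pi+\kappa\vartheta\vv d$ is admissible for $\gamma^*$ when
$0\le\vartheta\le1$. For such a $\vartheta$, known at the start of the slot, put
\[
\Gamma=\E_t[P-(\vv\pi+\kappa\vartheta\vv d)\cdot\vv s]+\gamma^* .
\]

\begin{lemma}\label{le:slot}
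If $\gamma$ is known at the start of the slot and the possibly random vector
$\vv p$ is admissible for $\gamma$, then $\E_t[P-\vv p\cdot\vv s]\ge-\gamma$.
Moreover $\Gamma\ge0$ and $\E_t|\vv x|^4\le C(1+\Gamma)$. If
$c\le\vartheta\le1-c$, then $\E_t|\vv d\cdot\vv s|\le C\Gamma$.
\end{lemma}
\begin{IEEEproof}
We have $\vv p\cdot\vv s\le\sum_k\beta_k(\gamma)x_k$. The fractions precede the
gains, so $\E_t[P-\sum_k\beta_k(\gamma)x_k]\ge-\gamma\sum_kf_k$. This proves the
first claim and $\Gamma\ge0$.

Likewise $\E_t[P-2\sum_k\beta_kx_k]\ge-C$, whence $\E_tP\le2\Gamma+C$. Convexity
gives $f(2^{x/f}-1)\ge2^x-1$ for $f\le1$. Thus
$x_k\le\log_2(1+g_k)+\log_2(1+P)$, and the moment bound follows. For the last
claim, apply the first with
$\vv p=\vv\pi+\kappa(\vartheta+c\,\mathrm{sgn}(\vv d\cdot\vv s))\vv d$.
\end{IEEEproof}

Fix a policy with $\bar\epsilon\le1$ and $\bar W<\infty$. There are horizons
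$T\to\infty$ along which $\E|\vv X(T)|/T\to0$. In this section $\av{\cdot}$ denotes
the limiting time average of expectations along these horizons, passing to a
subsequence if needed. Increments of Lipschitz functions of $\vv X$ average to
zero. In particular $\av{\vv s}=\vv\lambda$. Lemma~\ref{le:slot} with
$\vartheta=0$ then gives $\av{|\vv s|^4}\le C$.

Let $V(\vv X)$ have bounded gradient and a Hessian with Lipschitz constant $K_V$.
Let $\vv p(\vv X)$ be bounded and admissible for $\gamma^*+u(\vv X)$. Adding the
Taylor expansion of the increment of $V$ to Lemma~\ref{le:slot} gives
\begin{equation}\label{eq:master}
\bar\epsilon\ge\av{(\vv p-\vv\pi-\nabla V)\cdot\bar{\vv s}
+\nabla V\cdot\vv\lambda-u
+\tfrac12(\vv A-\vv s)^{\sf T}\nabla^2V(\vv A-\vv s)}-CK_V .
\end{equation}

\subsection{Below the Critical Delay}
We prove the lower bound in \eqref{eq:L1}. Write $\theta=\theta_B$, and define
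\[
q(\Delta)=\frac1{a-b}\begin{cases}
1-e^{-\mu(\Delta+a)},&-a\le\Delta\le0,\\
e^{\mu(b-\Delta)}-1,&0\le\Delta\le b,\\
0,&\text{otherwise,}\end{cases}
\qquad\vartheta(\Delta)=\int_\Delta^\infty q .
\]
By \eqref{eq:ab}, $q$ is a continuous probability density. It satisfies
$q\le C/B$ and $|q'|\le C/B^2$. Let $V_0(\Delta)$ be a primitive of
$-\kappa\vartheta$. Then $V_0$ is convex, and as a function of $\vv X$ it has
gradient $\kappa\vartheta\vv d$. Differentiating, and evaluating at $\Delta=b$,
shows that
\begin{equation}\label{eq:H}
\delta V_0'+\tfrac12\sigma^2V_0''+\theta|\Delta|
=\rho+\theta\dist(\Delta,[-a,b]).
\end{equation}

We may assume $\bar\epsilon+\theta\bar W\le\rho+B^{-5/3}$. Put $\ell=B^{2/3}$, and
define $\Gamma$ with $\vartheta=\vartheta(\Delta)$. The increment of $\Delta$ is
$\delta+\vv d\cdot\vv s$ plus an independent centered term of variance
$\sigma^2$. Convexity of $V_0$ therefore gives
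$\av{\vartheta(\delta+\vv d\cdot\vv s)}\ge0$. Hence
\[
\av\Gamma\le\bar\epsilon+\kappa\delta\le C/B .
\]
On $|\Delta|\le\ell$ we have $c\le\vartheta\le1-c$. Lemma~\ref{le:slot} and
H\"older's inequality now give
\begin{equation}\label{eq:Xi}
\av\Xi\le CB^{-2/3},\qquad
\Xi:=1_{\{|\Delta|\le\ell\}}\,
\E_t\big[(\delta+|\vv d\cdot\vv s|)(1+|\vv s|)\big].
\end{equation}

\emph{Step 1: the mismatch is often small.} Fix a small $\eta>0$. Shift the two
branches of $q$ outward by $\eta B$ and continue them to the origin by the same
formulas. Call the result $\tilde q$. Put
$\tilde\vartheta=\int_\Delta^\infty\tilde q$ for $\Delta>0$, and
$\tilde\vartheta=1-\int_{-\infty}^\Delta\tilde q$ for $\Delta<0$. On each
half-line, a primitive of $-\kappa\tilde\vartheta$ is convex and makes the left
side of \eqref{eq:H} at least $\rho+\theta\eta B$.

We have $\tilde\vartheta(0\pm)=\vartheta(0)+O(\eta)$. So we can join the two pieces
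on $|\Delta|\le\ell/2$ with values in $[0,1]$, a continuous derivative of size
$O(\ell^{-1})$, and a second derivative of size $O(\ell^{-2})$. Apply
\eqref{eq:master} to the primitive $V$, with $\vv p=\vv\pi+\nabla V$ and $u=0$.
Since $W\ge|\Delta|$,
\[
\bar\epsilon+\theta\bar W\ge\rho+\theta\eta B
-\frac C\ell\av{1_{\{|\Delta|\le\ell/2\}}+\Xi}-\frac C{\ell^2}.
\]
Here $\theta\eta B\asymp1/B$, while $\av\Xi/\ell$ and $\ell^{-2}$ are
$O(B^{-4/3})$. Therefore
\begin{equation}\label{eq:occ}
\av{1_{\{|\Delta|\le\ell/2\}}}\ge c\ell/B .
\end{equation}

\emph{Step 2: a small mismatch is costly.} Choose $k_0$ so that the arrival
increments of $z=Z-k_0\Delta$ and $\Delta$ are uncorrelated. Both arrival streams
increase $Z$, whereas they move $\Delta$ in opposite directions. So the arrival
increment of $z$ has variance $\tau_0^2\ge c$. Choose $C_0$ with $z\le C_0W$. On
$|\Delta|\le\ell$ we also have $z\ge-|k_0|\ell$.

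Let $\psi(x)=((1-x^2)^+)^4$. Then $\psi''\ge-C\psi$ and $|\psi'|\le C\psi^{3/4}$.
Fix $k$ with $\sigma^2\psi''+\tau_0^2k^2\psi\ge2\psi$. Let $G$ be smooth, equal to
$e^{kx}$ for $x\le2C_0$, and constant for large $x$. For a small constant
$\eta_0>0$, put
\[
\chi=\eta_0\,\psi(\Delta/\ell)\,G(z/\ell),\qquad V=V_0+\chi,\qquad
\vv p=\vv\pi+\nabla V .
\]
The gradient of $\chi$ is $\chi_z\vv w$ plus a multiple of $\vv d$. It has size
$O(1/\ell)$ and vanishes unless $|\Delta|\le\ell$. There
$\vv p\cdot\vv e_j=\beta_j+\chi_z\beta_j'$ for $j\le3$, and all other admissibility
conditions hold with a fixed margin. So $\vv p$ is admissible for $\gamma^*+u$ with
$u=\chi_z+C\chi_z^2$. Also $K_V\le CB^{-2}$. By \eqref{eq:master} and
\eqref{eq:H},
\begin{gather*}
\bar\epsilon+\theta\bar W\ge\rho+\av\Omega-CB^{-2},\\
\Omega=\theta(W-|\Delta|)+\delta(\chi_\Delta-k_0\chi_z)-C\chi_z^2
+\tfrac12\E_t\big[(\vv A-\vv s)^{\sf T}\nabla^2\chi(\vv A-\vv s)\big].
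\end{gather*}

We bound $\Omega$ in three regions. If $|\Delta|>\ell$, then $\Omega\ge0$.

If $|\Delta|\le\ell$ and $z>2C_0\ell$, then $W-|\Delta|\ge\ell$, so the first term
is at least $c\ell^{-2}$. The others total at least
$-C\eta_0\ell^{-2}(1+\Gamma)$.

If $|\Delta|\le\ell$ and $z\le2C_0\ell$, then $\chi_{zz}\ge0$. The last term of
$\Omega$ is therefore at least
\[
\tfrac12(\sigma^2\chi_{\Delta\Delta}+\tau_0^2\chi_{zz})-C\ell^{-2}\Xi
\ge\ell^{-2}(c\eta_0\psi-C\Xi).
\]
In this region $\chi_z^2\le C\eta_0^2\psi\ell^{-2}$. The term containing $\delta$
has size at most $C\ell^{-2}(\delta\ell)\psi^{3/4}$. By Young's inequality, this is
at most an arbitrarily small multiple of $\ell^{-2}\psi$ plus $O(B^{-8/3})$.

With $\eta_0$ small, we obtain in all three regions
\[
\Omega\ge c\ell^{-2}\psi(\Delta/\ell)-C\ell^{-2}(\Xi+\Gamma)-CB^{-2}.
\]
By \eqref{eq:Xi} and \eqref{eq:occ}, $\av\Omega\ge c/(\ell B)-CB^{-2}$. This proves
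the lower bound in \eqref{eq:L1}.

\subsection{Above the Critical Delay and at Unequal Rates}
Let $V$ be a fixed function of $Z/L$ whose first three derivatives are bounded.
Take $u=V'$, the derivative in $Z$, and $\vv p=\vv\pi(\gamma^*+u)$. Then
\eqref{eq:master} becomes
\begin{equation}\label{eq:Z}
\bar\epsilon\ge\tfrac12\av{V'^2\,\vv\pi''\cdot\bar{\vv s}
+V''\big(\tau_A^2+(\vv w\cdot\vv s-1)^2\big)}-CL^{-3}.
\end{equation}

First let $L=B$ and $V=\eta_0e^{-Z/B}$. If $\bar W\le B$, Jensen's inequality gives
$\av{e^{-Z/B}}\ge e^{-w_{\max}}$. Hence
$\bar\epsilon\ge(c\eta_0-C\eta_0^2)B^{-2}-CB^{-3}$. A small $\eta_0$ proves the
lower bound in Theorem~\ref{th:bal}(b).

For the exact constant, we must show that a policy gains nothing by correlating
its choice of modes with the workload. The proof is in the appendix.

\begin{lemma}\label{le:avg}
Fix $\delta>0$ and a bounded Lipschitz function $\zeta\ge0$. Uniformly over
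policies with $\bar\epsilon\le CL^{-2}$ and $\bar W\le CL$,
\[
\av{\zeta(Z/L)(\bar{\vv s}-\vv\lambda)}=o(1),\qquad
\av{\zeta(Z/L)\big((\vv w\cdot\vv s-1)^2-\tau_F^2\big)}\ge-o(1).
\]
\end{lemma}

Let $\phi(y)=-\ln\Ai(y-\alpha)$ for $y>0$. Airy's equation gives
\begin{equation}\label{eq:airy}
\phi''-\phi'^2+y=\alpha .
\end{equation}
The Hadamard product of $\Ai$ gives $\phi''(y)=\sum_j(y-\alpha-a_j)^{-2}$, where
the $a_j\le-\alpha$ are its zeros. Thus $\phi$ is convex and $\phi''\to0$ at
infinity. By \eqref{eq:airy} and the decay of $\Ai$, $\phi'\sim\sqrt y$ there. At
the origin, $y\phi'(y)\to-1$.

Fix $\eta>0$ and a large $M$. Let $U(y)=\phi(y+\eta)$ on $[0,M]$, and continue $U$
by cutting off its second derivative smoothly on $[M,M+1]$. For $y\ge M$ we have
$0\le U'\le\phi'(y+\eta)$ and $\phi''(y+\eta)\le\eta$. Hence
$U''-U'^2+y\ge\alpha-2\eta$ for all $y\ge0$.

Use $V=(\tau^2/h)U(Z/L)$ in \eqref{eq:Z}, with $\theta$ as in \eqref{eq:L2}. Only
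policies covered by Lemma~\ref{le:avg} can be nearly optimal. For them,
$Z\le w_{\max}W$ gives
\[
\bar\epsilon+\theta\bar W\ge\frac{\tau^4}{2hL^2}
\big(\av{U''-U'^2+Z/L}-o(1)\big)\ge\frac{\tau^4}{2hL^2}(\alpha-2\eta-o(1)).
\]
Letting $\eta\to0$ proves the lower bound in \eqref{eq:L2}.

\section{Scheduling Protocol: Queueing and Energy Analysis}
\subsection{The Target Tracking Protocol}
Let $L$ be large, with $L=B$ for Theorem~\ref{th:bal}. Slots are grouped into
frames of length $m=\lceil L^{1/10}\rceil$. The protocol may insert dummy packets,
which are sent as padding. We count them in the state, which can only overstate
the backlog.

Each frame aims at a target state. Every target holds at least $M=C_1m$ packets in
each of the four queues, for a large constant $C_1$. Put $\vv T_0=(M,M,2M,2M)$. The
network is first filled with dummies to an initial target, and then proceeds as
follows.
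\begin{enumerate}
\item The frame starts at $\vv X=\vv T+\vv n$, where $\vv T$ is the previous
target. Choose a new target $\vv T^+$ and planned volumes $x_k\ge0$ with
\begin{equation}\label{eq:plan}
m\sum_kx_k\vv e_k=\vv X+m\vv\lambda-\vv T^+ .
\end{equation}
\item Find $\gamma$ with $\sum_kx_k/\bar R_k(\gamma)=1$. For $m$ slots, use the
fractions $x_k/\bar R_k(\gamma)$ and the water-filling rates for $\gamma$.
\item Call the frame \emph{good} if the frame totals of both arrival streams and of
all five rates are within $m^{3/5}$ of their means. After any other frame,
\emph{reset}: drain every queue to at most $M$, and add dummies to reach
$\vv T^+$ exactly.
\end{enumerate}
To drain, give a quarter of each slot to each of Modes 1, 2, 4 and 5. Use constant
powers under which the mean offered service exceeds $\lambda_i$ at $S_i$ and is
larger still at the corresponding relay queue. While some queue exceeds $M$, the
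sum of the squared queue lengths has drift at most $-cW$. So the expected
duration, energy and accumulated backlog of a reset from backlog $W$ are $O(W^2)$.

In this section $\av\cdot$ averages expectations over the first $N$ frames. Our
target rules will satisfy, uniformly in $N$,
\begin{equation}\label{eq:req}
\vv x=\vv x^*+o(1),\qquad \av{|\vv T|^2}\le L^{C}.
\end{equation}
For fixed $L$, we can therefore choose $N$ so large that all telescoped boundary
terms below are negligible, and so is the cost of a reset to the initial target
after every $N$ frames. With this reset the protocol is regenerative, and its
long-run averages exist.

\begin{lemma}\label{le:frame}
Under \eqref{eq:req}, $|\vv n|\le Cm^{3/5}$. Up to errors smaller than every power
of $1/L$, the following hold. Given the past up to the start of the frame that
produces it, $\vv n$ has mean zero, $\E|\vv n|^2\le Cm$, and
\[
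\Var(\vv w\cdot\vv n)=m(\tau^2+o(1)),\qquad
\Var(\vv d\cdot\vv n)=m\big(\sigma^2+O(x_4^2+x_5^2)\big).
\]
Moreover, with $v=\vv w\cdot(\vv X-\vv T^+)/m+\kappa'x_5$,
\begin{equation}\label{eq:cost}
\bar\epsilon\le\kappa\av{x_5}+(1+o(1))\frac{\av{v^2}}{2h},\qquad
\bar W\le\av{T_3+T_4}+O(m).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Arrivals and rates have uniformly bounded exponential moments. By Bernstein's
inequality, a frame is bad with probability at most $C\exp(-cm^{1/5})$. By
\eqref{eq:req}, the resets are negligible.

No queue empties in a good frame, so there
\[
\vv n=\sum_t\Big[\vv A(t)-\vv\lambda
-\sum_kx_k\vv e_k\big(R_k(t)/\bar R_k(\gamma)-1\big)\Big].
\]
After a bad frame $\vv n=\vv0$. This gives the claims about $\vv n$. The bound on
$\bar W$ holds because only $O(m)$ packets arrive in a frame on average.

The mean energy per slot is $\sum_k\beta_k(\gamma)x_k-\gamma$, and the chosen
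$\gamma$ maximizes this expression. Its derivative at $\gamma^*$ is
$\sum_k\beta_k'x_k-1=v$. Its second derivative nearby is $-h+o(1)$. The energy is
therefore
\[
\vv\pi\cdot\sum_kx_k\vv e_k+\kappa x_5-\gamma^*+(1+o(1))v^2/(2h).
\]
By \eqref{eq:plan}, $\sum_kx_k\vv e_k$ averages to $\vv\lambda$.
\end{IEEEproof}

Both target rules steer one coordinate $y$ in an open interval $I$ by means of a
convex function $U\in C^3(I)$. With $\Lambda=1+|U'|$, we require
\begin{equation}\label{eq:U}
\Lambda\to\infty\text{ at both ends of }I,\qquad
U''\le C\Lambda^{3/2},\qquad|U'''|\le C\Lambda^2 .
\end{equation}

\begin{lemma}\label{le:step}
Let $\omega\ge L^{2/3}/3$ and $|U'(y)|\le m^{-1/3}\omega$. Let $y^\circ$ be random
with $|y^\circ-y|\le Cm^{3/5}/\omega$. For a constant $c_0>0$, put
$y^+=y^\circ-c_0mU'(y)/\omega^2$. Then $y^+\in I$,
$|y^+-y|\le Cm^{2/3}/\omega$, $\Lambda(y^+)=(1+o(1))\Lambda(y)$, and
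\[
\E U(y^+)-U(y)\le U'\,\E(y^\circ-y)+\tfrac12U''\,\E(y^\circ-y)^2
-\frac{m}{\omega^2}\big(c_0U'^2-o(\Lambda^2)\big).
\]
If $|U'(y)|>\frac12m^{-1/3}\omega$, then $y$ moves at least $cm^{2/3}/\omega$ toward
the minimizer of $U$, without passing it.
\end{lemma}
\begin{IEEEproof}
The bound on $|y^+-y|$ is immediate, and it is $o(\Lambda(y)^{-1/2})$. By
\eqref{eq:U}, $\Lambda^{-1/2}$ is Lipschitz and vanishes at the ends of $I$. So the
step stays in $I$, and $\Lambda$ changes along it by a factor $1+o(1)$.

In Taylor's formula, the third-order term is $O(\Lambda^2m^2/\omega^3)$. The
second-order terms not displayed are
$O(\Lambda^{3/2}\cdot m\Lambda\omega^{-2}\cdot m^{2/3}\omega^{-1})$. Both are
$o(m\Lambda^2/\omega^2)$, because $\Lambda\le\omega$ and $m=o(\omega^{1/2})$. The
last claim holds because $m^{3/5}=o(m^{2/3})$.
\end{IEEEproof}

\subsection{Queue Analysis for Equal and Nearly Equal Rates}
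In case (a) of Theorem~\ref{th:bal}, take $a,b$ from \eqref{eq:ab} and
$\ell=B^{2/3}$. In case (b), take $a=\infty$, $b=\ln2/\mu$ and $\ell=\eta B$, where
$\eta$ is a small constant. In both cases $1/\ell\ge2\delta$.

\emph{Targets.} Put $\omega(\Delta)=|\Delta|$ for $|\Delta|\ge\ell$, and otherwise
\[
\omega(\Delta)=\frac\ell8\big(3+6(\Delta/\ell)^2-(\Delta/\ell)^4\big).
\]
Then $\omega\in C^2$, $0\le\omega-|\Delta|\le\ell$, $\omega\asymp\ell+|\Delta|$,
$|\omega'|\le1$ and $|\omega''|\le C/\omega$. With
$\omega_\pm=(\omega\pm\Delta)/2$, define
\[
\vv T(\Delta,y)=\vv T_0+(y\omega_-,\,y\omega_+,\,\omega_-,\,\omega_+),
\qquad0<y<1 .
\]
This target has mismatch $\Delta$ and backlog $4M+\omega$. The fraction $y$ of the
packets above the safety stock is held at the sources.

The workload of the target has the form $z_0(\Delta)+yz_1(\Delta)$. Here
$z_1\asymp\omega$, $|z_i'|\le C$ and $|z_i''|\le C/\omega$. Solving for $y$ gives a
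function $Y(\Delta,Z)$. Wherever $Y$ is bounded, it satisfies
$|\nabla Y|\le C/\omega$ and $|\nabla^2Y|\le C/\omega^2$.

Let $U(y)=1/y+1/(1-y)$, and start from $(\Delta,y)=(0,\frac12)$. From the previous
target $\vv T(\Delta,y)$, set
\begin{gather*}
x_4=\ell^{-1}1_{\{\Delta>b\}},\qquad x_5=\ell^{-1}1_{\{\Delta<-a\}},\qquad
\varrho=\delta-x_4+x_5,\\
\Delta^+=\Delta-\vv d\cdot\vv n+m\varrho,\qquad
y^\circ=Y(\Delta^+,\vv w\cdot\vv X),\qquad
y^+=y^\circ-mU'(y)/\omega(\Delta)^2 .
\end{gather*}
For $\vv T^+=\vv T(\Delta^+,y^+)$, the $\vv d$-component of \eqref{eq:plan} holds by
construction. The other components determine $x_1,x_2,x_3$.

\emph{Feasibility.} The bound $|U'(y)|\le m^{-1/3}\omega(\Delta)$ is preserved. To
see this, note that $\omega$ changes by a factor $1+O(m^{3/5}/\omega)$ in one step.
If $|U'|$ is at most half its bound, Lemma~\ref{le:step} suffices directly.
Otherwise, that lemma and $U''\ge|U'|$ show that $|U'|$ is multiplied by at most
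$1-cm^{2/3}/\omega$, which outweighs the change in $\omega$. It follows that
$|\vv T^+-\vv T|\le Cm^{2/3}$. So $\vv x=\vv x^*+o(1)$, and $x_1,x_2,x_3>0$.

For $|\Delta|\ge CB$, the drift $\varrho$ points inward and has size at least $c/B$.
Thus $|\Delta|^3$ has drift at most $-c\Delta^2/B+B^C$ per frame. This gives the
second part of \eqref{eq:req}.

\emph{Cost of smoothing.} The derivative bounds on $Y$ give
\[
|\E(y^\circ-y)|\le Cm(|\varrho|/\omega+\omega^{-2}),\qquad
\E(y^\circ-y)^2\le Cm/\omega^2 .
\]
By Lemma~\ref{le:step} and Young's inequality, the drift of $U$ per frame is at
most $m[-U'^2/(2\omega^2)+C\omega^{-2}+C\varrho^2]$. The function $U$ is bounded
below, and $|v|\le C|U'|/\omega+Cx_5$. Hence
\begin{equation}\label{eq:v}
\av{v^2}\le C\av{\omega^{-2}+\delta^2+x_4^2+x_5^2}.
\end{equation}

Let $O=\dist(\Delta,[-a,b])$. Outside $[-a,b]$ the inward drift is at least
$1/(2\ell)$ per slot, and each step is shorter than $\ell$. The drift of $O^2$
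therefore gives
\begin{equation}\label{eq:O}
\av O\le2\sigma^2\ell\,\av{1_{\{\Delta\notin[-a+\ell,\,b-\ell]\}}}\le2\sigma^2\ell .
\end{equation}

\emph{Case (a).} Expand the increment of $V_0(\Delta)$ and use \eqref{eq:H}. We have
$V_0'=0$ when $x_4>0$, and $V_0'=-\kappa$ when $x_5>0$. The Taylor and variance
errors are $O(mB^{-2})$ per slot. So
\begin{equation}\label{eq:first}
\kappa\av{x_5}+\theta_B\av{|\Delta|}\le\rho+\theta_B\av O+CmB^{-2}.
\end{equation}
With \eqref{eq:O}, this gives $\av{x_5}\le C/B$. Since $\varrho$ averages to zero,
also $\av{x_4}\le C/B$.

Next, let $\Delta_0\in\{-a,0,b\}$. Take a function of $\Delta$ with derivative
$\arctan((\Delta-\Delta_0)/\ell)$. Its second derivative changes by a factor
$1+o(1)$ along each step. Its increments average to zero, so
\[
\av{\frac{\ell}{\ell^2+(\Delta-\Delta_0)^2}}\le C\av{|\varrho|}\le\frac CB .
\]
Thus $\av{\omega^{-2}}\le C/(\ell B)$, and $\Delta$ is within $\ell$ of $-a$, $0$ or
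$b$ in a fraction $O(\ell/B)$ of the frames. The fraction outside $[-a,b]$ is
$\ell\av{x_4+x_5}=O(\ell/B)$. From \eqref{eq:v} and \eqref{eq:O} we get
\[
\av{v^2}\le\frac C{\ell B},\qquad
\av O+\av{\omega-|\Delta|}\le\frac{C\ell^2}B .
\]
Substituting these bounds and \eqref{eq:first} into \eqref{eq:cost} yields
$\bar\epsilon+\theta_B\bar W\le\rho+CB^{-5/3}$. This completes the proof of
\eqref{eq:L1}.

\emph{Case (b).} Now $x_5=0$, so \eqref{eq:cost} and \eqref{eq:v} give
$\bar\epsilon\le CB^{-2}$. It remains to check the budget. Define $J$ by $J'(b)=0$
and
\[
\delta J''(\Delta)=\begin{cases}1,&\Delta\le0,\\
e^{\mu(b-\Delta)}-1,&0\le\Delta\le b,\\0,&\Delta\ge b.\end{cases}
\]
Because $e^{\mu b}=2$, the function $J''$ is continuous, and its Lipschitz constant
is $O(1)$. It satisfies $\delta J'+\frac12\sigma^2J''+|\Delta|=b+O$. Expanding the
increment of $J$ gives $\av{|\Delta|}\le b+\av O+Cm$. Hence
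\[
\bar W\le\frac{\ln2}{\nu_1}B+(2\sigma^2+1)\eta B+Cm\le B
\]
for small $\eta$ and large $B$. Theorem~\ref{th:bal} is proved.

\subsection{Queue Analysis for Unequal Rates}
Fix $\delta>0$. Choose $\vv j\in\{(1,0,1,0),(0,1,0,1)\}$ with
$\vv w\cdot\vv j=w_{\max}$. The targets are
\[
\vv T(y)=\vv T_0+(Ly/w_{\max})\vv j,\qquad y>0 .
\]
Thus nearly all of the backlog is kept at one source.

Fix $\eta\in(0,1)$ and let $U(y)=(1+\eta)\phi(y)+\eta_1/y$, where $\eta_1>0$. This
function satisfies \eqref{eq:U} and is bounded below. We claim that, for small
$\eta_1$,
\begin{equation}\label{eq:super}
(1+\eta/4)U''-(1-\eta/4)U'^2+y\le\alpha+5\eta\qquad(y>0).
\end{equation}
Put $k_1=(1+\eta/4)(1+\eta)$ and $k_2=(1-\eta/4)(1+\eta)^2$, so that $k_2>k_1>1$. By
\eqref{eq:airy}, the left side is at most
\[
k_1\alpha-(k_2-k_1)\phi'^2
+\frac{2\eta_1}{(1+\eta)y^2}\Big(\frac{k_1}y+k_2\phi'\Big).
\]
Since $y\phi'\to-1$, the last term is negative on an interval $(0,y_0)$ that does
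not depend on $\eta_1$. For $y\ge y_0$ it is at most $C\eta_1(1+|\phi'|)$. This is
at most $\eta+(k_2-k_1)\phi'^2$ when $\eta_1$ is small, and \eqref{eq:super}
follows.

Start at the minimizer of $U$, and set
\[
y^\circ=y+\vv w\cdot\vv n/L,\qquad y^+=y^\circ-\tau^2mU'(y)/L^2,\qquad x_5=0 .
\]
By Lemma~\ref{le:step} with $\omega=L$, the bound $|U'(y)|\le m^{-1/3}L$ is
preserved. So $y\le CL^2$ and $|\vv T^+-\vv T|\le Cm^{2/3}$. Equation
\eqref{eq:plan} then determines $x_1,\ldots,x_4$. They are positive because
$\delta>0$ is fixed, and \eqref{eq:req} holds.

Here $v=\tau^2U'/L$. Lemmas~\ref{le:frame} and \ref{le:step} give
\[
0\le\av{(\tfrac12+o(1))U''-(1-o(1))U'^2}+o(1).
\]
Multiply this by $\tau^4/(hL^2)$ and add it to \eqref{eq:cost}. With $\theta$ as in
\eqref{eq:L2}, we obtain
\[
\bar\epsilon+\theta\bar W\le\frac{\tau^4}{2hL^2}
\Big(\av{(1+o(1))U''-(1-o(1))U'^2+y}+o(1)\Big).
\]
Now use \eqref{eq:super} and let $\eta\to0$. This completes the proof of
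\eqref{eq:L2}, and hence of Theorem~\ref{th:unbal}.

\section{Numerical Examples}
We evaluate the leading terms for static channels with unit gains. All active modes
then use the rate $R=\lambda_1+2\lambda_2$, and
\[
E_\infty=2^R-1,\qquad\kappa=2^R\ln2,\qquad\vv w=(1,1,0,1)/R,\qquad
h=1/(\kappa R^2\ln2).
\]
For $(\lambda_1,\lambda_2)=(1,1)$, we have $E_\infty=7$, and the excess is
asymptotic to $0.693/D$. For $(0.5,1)$, the rates used in the queueing simulations
of \cite{clm}, we have $E_\infty=4.66$, and the excess is asymptotic to $5.79/D^2$.
For $(1,1.01)$, the critical delay is $34.7$ slots. At $D=13.1$ the parameter is
$r=1/2$, and $\Phi=0.028$.

\section{Conclusion}
We determined the large-delay energy cost of the five-mode two-way relay network of
\cite{clm}, with Poisson arrivals and static or Rayleigh channels. Equal rates cost
$\kappa/(8D)+\Theta(D^{-5/3})$. Nearly equal rates pass from order $D^{-1}$ to order
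$D^{-2}$ at the delay $\ln2/(2\delta)$, and fixed unequal rates have an explicit
coefficient of $D^{-2}$. We have not determined the coefficient of $D^{-5/3}$ or the
behavior at the critical delay itself. Schedulers that choose the mode after seeing
the fading gains are also outside our analysis.

\appendices
\section{Proof of Lemma \ref{le:avg}}
Define $\Gamma$ with $\vartheta=0$, so that $\av\Gamma\le\bar\epsilon\le CL^{-2}$.
Lemma~\ref{le:slot} with $\vv p=\vv\pi(\gamma^*\pm1/L)$ gives
\[
|\vv w\cdot\bar{\vv s}-1|\le L\Gamma+C(1+\Gamma)/L .
\]
So the drift of $Z$ has average size $O(1/L)$. Its martingale increments have
bounded average variance. With $n=\lceil L^{3/2}\rceil$, we get for $i\le n$
\[
\av{|Z(t)-Z(t-i)|}\le C(\sqrt n+n/L)=o(L).
\]
Let $\hat\zeta(t)$ be the mean of $\zeta(Z/L)$ over the $n$ slots ending at $t$.
Since $\zeta$ is bounded and Lipschitz, $\av{(\zeta-\hat\zeta)^2}=o(1)$. Also
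$\hat\zeta$ changes by $O(1/n)$ per slot. Summation by parts gives
$|\langle\hat\zeta\,(\vv s-\vv A)\rangle|\le C\bar W/n=o(1)$. The Cauchy--Schwarz
inequality now proves the first claim.

The second claim is trivial for static channels. In the fading case every component
of $\vv\pi$ is positive. The power in Mode $k$ has second derivative at least
$(\ln2)^2/g_k$ in the rate. Keeping the slack terms in the proof of
Lemma~\ref{le:slot}, we find
\[
\Gamma\ge\E_t\Big[c\sum_kf_k\frac{(R_k-R_k^*)^2}{g_k}+\kappa x_5
+\vv\pi\cdot\Big(\sum_kx_k\vv e_k-\vv s\Big)\Big].
\]
Put $\vv s^\circ=\sum_{k\le4}f_kR_k^*\vv e_k$ and
$\xi=\sum_kf_k^*(R_k^*/\bar R_k-1)$. Then $\E\xi=0$ and $\E\xi^2=\tau_F^2$. The gains
and $\xi$ have all moments. The Cauchy--Schwarz inequality and the moment bound of
Lemma~\ref{le:slot} therefore give
\[
\E_t\big[(1+|\xi|)\,|\vv s-\vv s^\circ|\big]\le C(\sqrt\Gamma+\Gamma).
\]
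Define $\vv c$ by $\vv c\cdot\vv e_k=\E[\xi R_k^*]/\bar R_k^2$ for $k\le4$. Then
$\E_t[\xi\,\vv w\cdot\vv s^\circ]=\vv c\cdot\E_t\vv s^\circ$ and
$\vv c\cdot\vv\lambda=\tau_F^2$. Since
$(\vv w\cdot\vv s-1)^2\ge2\xi(\vv w\cdot\vv s-1)-\xi^2$, we obtain
\[
\E_t(\vv w\cdot\vv s-1)^2\ge\tau_F^2+2\vv c\cdot(\bar{\vv s}-\vv\lambda)
-C(\sqrt\Gamma+\Gamma).
\]
Multiplying by $\zeta$, averaging, and using the first claim proves the second.

\end{document}
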